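# Distributed Learning on Shuffled Data: Gradient Quantization Only Lengthens the Epoch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex average of $nm$ smooth convex losses, stored on $n$ machines with $m$ losses each. In one iteration a machine evaluates one gradient and uploads one vector through an arbitrary unbiased quantizer with variance parameter $\omega$. For worst-case placement of the data, $\omega\sqrt{\kappa/n}$ iterations are known to be necessary, where $\kappa$ is the condition number. We show that shuffling the data once reduces this term by a factor $\sqrt m$. We (i) give a method that needs
$$
(m+\omega)\left(1+\sqrt{\kappa/(nm)}\right)+\sqrt\kappa
$$
iterations, up to a subpolynomial factor, and (ii) prove a matching lower bound for all randomized algorithms. Consequently (iii) every $\omega\le m$ is free, whatever the number of machines: almost optimal parallel running time is compatible with uploading about one vector per pass over the local data. No data are replicated or moved, and the losses need not be quadratic or similar to each other.

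## 1. Introduction

In data-parallel training, $N=nm$ losses are divided among $n$ workers, who solve
$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1N\sum_{j=1}^N f_j(x)\Big] \tag{1}
$$
with the help of a master. We write $x^\star$ for the minimizer and $f^\star=f(x^\star)$.

### 1.1 The Price of Quantization

Horváth et al. (2019) combined variance reduction with arbitrary unbiased quantization. Their method VR-DIANA needs $\tilde{\mathcal O}(\kappa+\kappa\omega/n+m+\omega)$ iterations. They observed that the additive $\omega$ matters little, because $m$ is large, and identified the term that multiplies $\kappa$ as the serious cost.

Acceleration does not remove this cost. He et al. (2023) proved a lower bound of order $\omega\sqrt{\kappa/n}$, whereas minibatch Katyusha (Allen-Zhu, 2017) needs $\tilde{\mathcal O}(m+\sqrt{m\kappa/n}+\sqrt\kappa)$ unquantized iterations. For $n\le m$ and large $\kappa$, quantization beyond $\omega=\sqrt m$ must therefore slow training down.

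That lower bound lets an adversary place the data. In a cluster the user places the data, typically by shuffling them once. We determine the complexity in this setting. It is governed by
$$
T^\star:=(m+\omega)\Big(1+\sqrt{\frac{\kappa}{nm}}\Big)+\sqrt\kappa . \tag{2}
$$
The factor $1+\sqrt{\kappa/(nm)}$ is the optimal number of epochs without quantization. Thus quantization only changes the length of an epoch from $m$ to $m+\omega$.

### 1.2 Contributions

**A faster method.** CF-DIANA (cross-fitted DIANA) attains $T^\star$ up to a subpolynomial factor, for all $n,m,\omega,\kappa$ and every quantizer (Theorem 1). Table 1 shows the polynomial gain over earlier rates.

**One shuffle suffices.** The iterates of a stochastic method depend on the partition, so its randomness cannot simply be used again. We overcome this for general smooth convex losses, without extra samples.

**Optimality.** For a suitable quantizer, every randomized algorithm needs $\Omega(T^\star)$ iterations (Theorem 2). Local steps and nonlinear encodings are allowed.

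| Method or bound | Placement | Iterations | $\kappa=nm,\ \omega=m\ge n$ |
|---|---|---|---|
| Katyusha, unquantized | any | $m+\sqrt{m\kappa/n}+\sqrt\kappa$ | $m$ |
| VR-DIANA | any | $m+\omega+\kappa(1+\omega/n)$ | $nm$ |
| ADIANA | any | $\omega+\sqrt\kappa\,(m+\omega/\sqrt n)$ | $m^{3/2}\sqrt n$ |
| Lower bound of He et al. | worst case | $\omega+\sqrt\kappa\,(1+\omega/\sqrt n)$ | $m^{3/2}$ |
| DASVRG | random, with extra samples | $(m+\omega)(1+\sqrt{\kappa/m})$ | $m\sqrt n$ |
| **Theorems 1 and 2** | random | $T^\star$ | $m$ |

*Table 1. Logarithmic factors are omitted, and a subpolynomial factor in the last row. To fit our cost model, ADIANA averages $m$ quantized messages per local gradient, and DASVRG spends $\tilde{\mathcal O}(1+\omega)$ iterations on each accurate message.*

## 2. Related Work

### 2.1 Quantization and Variance Reduction

DIANA (Mishchenko et al., 2019; Horváth et al., 2019) quantizes the difference between a vector and a learned shift. ADIANA (Li et al., 2020) accelerates it, and He et al. (2023) showed that ADIANA is nearly optimal among linear-span methods for worst-case local functions. Qian et al. (2021) combine acceleration, variance reduction and error feedback. LoCoDL (Condat et al., 2024) adds local steps. These guarantees hold for every partition and do not benefit from a random one.

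### 2.2 Randomly Partitioned Data

The closest work is DSVRG and its accelerated form DASVRG (Lee et al., 2017). They supplement a random partition with independent samples and run the stochastic steps on one machine at a time. Shamir (2016) removed the extra samples for least squares. Cen et al. (2020) removed them under a similarity condition on the local functions. Statistical preconditioning (Hendrikx et al., 2020) relies on concentration of Hessians.

### 2.3 Techniques

Our inner loop nests gradient differences as in Zhou et al. (2018). Its damping is related to the negative momentum of Allen-Zhu (2017), and its basic step is standard (Tseng, 2008). The outer loop is an accelerated proximal point method (Güler, 1992; Lin et al., 2015).

Cross-fitting comes from statistics (Chernozhukov et al., 2018). Rounding on a shifted grid in order to reuse randomness goes back to Saks and Zhou (1999). The lower bound combines the hidden chains of Woodworth and Srebro (2016) with information-dropping compressors as in He et al. (2023).

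### 2.4 Orthogonal Approaches

Like Horváth et al., we let the master broadcast exactly. Compression of the downlink is studied, for example, by Condat et al. (2026) and Begunov and Tyurin (2026).

## 3. General Definitions

**Assumption 1.** Each $f_j$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex, with $\kappa=L/\mu$. The starting point satisfies $\frac1N\sum_j\|\nabla f_j(x^0)\|^2\le G^2$. The constants $L,\mu,G$ are known.

**Assumption 2.** Each worker has $m$ storage positions. The losses are assigned to the $N$ positions once, by a uniformly random permutation.

**Definition 1 ($\omega$-quantization).** A random operator $Q:\mathbb R^d\to\mathbb R^d$ is an $\omega$-quantization if $\mathrm E\,Q(x)=x$ and $\mathrm E\|Q(x)-x\|^2\le\omega\|x\|^2$ for all $x$. Each use has fresh independent randomness, and the sender sees the result.

**Definition 2 (iteration).** In one iteration the master broadcasts one vector. Then each worker evaluates at most one gradient of one of its losses and sends at most one vector through $Q$.

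We write $Q^{(r)}(x)$ for the mean of $r$ independent copies of $Q(x)$. It is an $(\omega/r)$-quantization that costs $r$ iterations. For $S\subseteq[N]$, let $f_S$ be the mean of the $f_j$ with $j\in S$.

To describe the method we rescale so that $L=G=1$ and $x^0=0$. For a target accuracy $\epsilon\le1/10$ and a large absolute constant $C$, put
$$
\Gamma=\frac{dN\kappa}{\epsilon},\qquad \ell=\lceil C\sqrt{\log_2\Gamma}\,\rceil,\qquad M=2^\ell,\qquad \beta=M^{-\ell}.
$$
Then $M\ge\max\{128,\ell^2\}$ and $e^{-M}\le\beta\le\Gamma^{-C^2}$.

## 4. Averaging with Quantization Operators

For a mesh $\gamma>0$ and a fresh uniform shift $u\in[0,1]^d$, let $[v]_\gamma=\gamma(\lfloor v/\gamma+u\rfloor-u)$. When the same shift is used for $v$ and $v'$, a union bound over coordinates gives
$$
\|[v]_\gamma-v\|\le\gamma\sqrt d,\qquad \Pr([v]_\gamma\ne[v']_\gamma)\le\sqrt d\,\|v-v'\|/\gamma. \tag{3}
$$

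Suppose worker $i$ holds $v_i$. The procedure $\mathrm{Avg}$ starts from $h_i=0$ and repeats the DIANA update
$$
h_i\leftarrow h_i+\tfrac1{1+\omega}Q(v_i-h_i)
$$
for $\lceil4M(1+\omega)\rceil$ iterations. It returns $[\frac1n\sum_ih_i]_\beta$.

**Lemma 1.** $\mathrm{Avg}$ returns exactly $[\frac1n\sum_iv_i]_\beta$, except with probability $\beta\sqrt d\,(\frac1n\sum_i\|v_i\|^2)^{1/2}$.

*Proof.* Each update multiplies $\mathrm E\|v_i-h_i\|^2$ by at most $1-\frac1{1+\omega}$. The total factor is at most $e^{-4M}\le\beta^4$. Apply (3). ∎

Exact equality matters here. Without rounding, the small error would carry information about the partition.

## 5. Variance Reduction on Shuffled Data

### 5.1 The main challenge

The core task is to compute a proximal point
$$
p=\arg\min_x\ f(x)+\tfrac\lambda2\|x-c\|^2,\qquad\lambda\approx1/N,
$$
in about $m+\omega$ iterations. Consider the case $n\le m$ and $\kappa\ge N$. There are three obstacles.

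First, a worker can upload only about one accurate vector in this time. We therefore let each worker run its own accelerated method, with a private iterate $y_i$ and a private gradient estimate $g_i$. Only the momentum variable $z$ is averaged. The common $z$ makes the Lyapunov function far less sensitive to individual gradient errors than to their mean. The mean is accurate because the workers use different samples, although nobody computes it.

Second, the resulting point is guaranteed to be good only for the losses that were *not* sampled. We therefore make two runs on disjoint samples, and let each correct for the losses consumed by the other.

Third, the next proximal problem needs a random partition again. We compute $p$ so accurately that the rounded output equals the rounded $p$, which does not depend on the partition.

### 5.2 The algorithm

Let $N_0=\min\{N,\kappa\}$ and assume $N_0\ge M^{38}$. The remaining case is easy and is treated in Appendix D. Let $J$ be the largest integer with $4^J\le N_0/M^{32}$, and set
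$$
\lambda=4096M^4\,4^{-J},\qquad\theta_0=\sqrt\lambda/8,\qquad\delta=M^{-3}.
$$
Then
$$
M^{36}/N_0\le\lambda\le M^{38}/N_0\le1,\qquad 2^J\theta_0=8M^2,\qquad J+1\le M. \tag{4}
$$

**Accelerated step.** With parameters $(\theta,\lambda,c)$, and a gradient estimate $u$ at the point $x=(1-\theta)y+\theta z$, the step is
$$
z^+=(1-\theta)z+\theta(c-u/\lambda),\qquad y^+=(1-\theta)y+\theta z^+. \tag{5}
$$

**Lanes.** The state $s=(y_i,z_i)_{i\le\nu}$ and the estimates $g=(g_i)_{i\le\nu}$ consist of $\nu$ lanes.

- If $n\le m$, then $\nu=n$. Worker $i$ runs lane $i$ and draws samples by reading its positions in order.
- If $n>m$, then $\nu=1$. The master runs the lane, and samples are drawn by reading all $N$ positions in order, cycling over the workers.

Let $j_0$ be the least nonnegative integer with $2^{j_0}\ge2^J/\nu$, and put $b_j=M^{13}2^{j+\min\{j,j_0\}}$.

**Refreshing.** The procedure $\mathrm{Refresh}_j(g,y,y')$ moves the estimates from $y$ to $y'$. If $n\le m$, lane $i$ draws a batch $S_i$ of size $b_j$ and returns
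$$
g_i+\nabla f_{S_i}(y_i')-\nabla f_{S_i}(y_i).
$$
Nothing is communicated.

If $n>m$, a batch of size $b_j'=4\cdot2^{J-j}b_j$ is drawn. A worker holding a fraction $\alpha_i>0$ of it computes its mean gradient difference $v_i$. Starting from $h=0$, the master broadcasts $h$ and updates
$$
h\leftarrow h+\sum_i\alpha_iQ^{(r_j)}(v_i-h),\qquad r_j=\lceil(1+\omega)2^{j-J}\rceil . \tag{6}
$$
It does so $\log_2(2b_j)$ times and returns $g+h$.

> **Algorithm 1:** $\mathcal A_j(s,g)$
>
> 1. If $j=0$: let $x=(1-\theta_0)y+\theta_0z$ and $u=\mathrm{Refresh}_0(g,y,x)$. Obtain $\hat s$ by step (5) in each lane, with parameters $(\theta_0,\lambda,c)$.
> 2. If $j>0$: let $s'=\delta s+(1-\delta)\mathcal A_{j-1}(s,g)$, then $g'=\mathrm{Refresh}_j(g,y,y')$, then $\hat s=\mathcal A_{j-1}(s',g')$.
> 3. If $j\ne j_0$, return $\hat s$.
> 4. If $j=j_0$, the input lanes share one $z$. Let $(\tilde y,\tilde z)=\delta s+(1-\delta)\hat s$. Return $\tilde y$ together with the common value $z+\frac1n\sum_iQ^{(r)}(\tilde z_i-z)$, where $r=\lceil(1+\omega)/(\delta n)\rceil$. If $n>m$, simply return $(\tilde y,\tilde z)$.

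> **Algorithm 2:** $\mathrm{Solve}_k(c)$
>
> 1. If $k=0$, return $c$.
> 2. Run $\mathrm{Solve}_{k-1}(c)$ twice, on disjoint positions, obtaining $w_1,w_2$. Let $P_r$ be $[N]$ minus the indices drawn *by run $r$ itself*, and let $P=P_1\cap P_2$.
> 3. Use $\mathrm{Avg}$ to compute
> $$g\approx\nabla f_P(w_1)+\sum_{r=1}^2\frac{|P_r|}N\big(\nabla f_{P_r}(w_r)-\nabla f_P(w_r)\big).\tag{7}$$
> 4. Run $\mathcal A_J$ on the next positions, from $y_i=z_i=w_1$ and $g_i=g$.
> 5. Return $\mathrm{Avg}$ of the resulting $y_i$. If $n>m$, return $[y]_\beta$.

> **Algorithm 3:** CF-DIANA
>
> Put $\bar\mu=\lambda\mu/(\lambda+\mu)$, $\bar\theta=\frac14\sqrt{\bar\mu/\lambda}$ and $y=z=0$. Repeat $\lceil2M/\bar\theta\rceil$ times:
>
> 1. Let $x=(1-\bar\theta)y+\bar\theta z$ and $\hat p=[\mathrm{Solve}_\ell(x)]_{\beta^{1/4}}$, reading the positions from the beginning.
> 2. Take step (5) with parameters $(\bar\theta,\bar\mu,0)$ and $u=\lambda(x-\hat p)-\bar\mu x$.
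>
> Return $z$.

## 6. Convergence of CF-DIANA

### 6.1 Strongly convex case

**Theorem 1.** Let Assumptions 1 and 2 hold, let $Q$ be any $\omega$-quantization, and let $0<\epsilon\le1/10$. With probability at least $1-\epsilon$, CF-DIANA returns $\hat x$ with $f(\hat x)-f^\star\le\epsilon G^2/L$. It uses at most
$$
2^{\mathcal O\left(\sqrt{\log(dN\kappa/\epsilon)}\right)}\;T^\star
$$
iterations.

**Corollary 1.** Let $n\le m\le d$, and let $Q$ be random sparsification to $\lceil d/m\rceil$ coordinates, so that $\omega<m$. Up to the factor $\Gamma^{o(1)}$, the method takes $m(1+\sqrt{\kappa/N})$ iterations and each worker uploads $d(1+\sqrt{\kappa/N})$ coordinates in total.

Regularization of order $1/N$, as in the experiments of Horváth et al., gives $\kappa\approx N$. Each worker then makes $\Gamma^{o(1)}$ passes over its data and uploads the equivalent of $\Gamma^{o(1)}$ gradients during the whole run.

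### 6.2 Convex case

**Corollary 2.** Suppose that $f$ is only convex and $\|x^0-x^\star\|\le R$. An error of at most $\varepsilon$ is reached within the bound of Theorem 1, with $\kappa=1+LR^2/\varepsilon$ and $\epsilon=\min\{1/10,L\varepsilon/(2G^2)\}$.

This follows by adding $\frac{\varepsilon}{2R^2}\|x-x^0\|^2$ to every loss.

### 6.3 Lower bound

**Theorem 2.** Let $n\ge2$, $\kappa\ge4$, $\epsilon\le(10N\kappa)^{-4}$ and $d\ge(N\kappa/\epsilon)^{C'}\log(2+\omega)$, where $C'$ is an absolute constant. There is an $\omega$-quantization with the following property. Suppose a randomized algorithm reaches error $\epsilon G^2/L$ within $T$ iterations with probability $9/10$, on every instance of Assumptions 1 and 2. Then
$$
T=\Omega\left(\Big[(m+\omega)\Big(\frac1{\log N}+\sqrt{\frac\kappa N}\Big)+\sqrt\kappa\Big]\log\frac1\epsilon\right).
$$
In particular, $T=\Omega(T^\star)$.

## 7. Conclusion

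After one shuffle, the minimax complexity of quantized finite-sum optimization is $T^\star$ up to a subpolynomial factor. Compression can then grow linearly with the local sample size at no cost in the rate.

This is a complexity result. The constants are large, and the dependence on $1/\epsilon$ is subpolynomial rather than logarithmic. The overhead comes from the binary recursion in Algorithm 2, and we do not know whether it can be made polylogarithmic.

## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- Begunov, G., Tyurin, A. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795, 2026.
- Cen, S., Zhang, H., Chi, Y., Chen, W., Liu, T.-Y. Convergence of distributed stochastic variance reduced methods without sampling extra data. IEEE Trans. Signal Process., 2020.
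- Chernozhukov, V., et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.
- Condat, L., Maranjyan, A., Richtárik, P. LoCoDL: Communication-efficient distributed learning with local training and compression. arXiv:2403.04348, 2024.
- Condat, L., Maranjyan, A., Richtárik, P. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
- Güler, O. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.
- He, Y., Huang, X., Yuan, K. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
- Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., Massoulié, L. Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726, 2020.
- Horváth, S., Kovalev, D., Mishchenko, K., Richtárik, P., Stich, S. U. Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115, 2019.
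- Lee, J. D., Lin, Q., Ma, T., Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR, 2017; arXiv:1507.07595.
- Li, Z., Kovalev, D., Qian, X., Richtárik, P. Acceleration for compressed gradient descent in distributed and federated optimization. arXiv:2002.11364, 2020.
- Lin, H., Mairal, J., Harchaoui, Z. A universal catalyst for first-order optimization. NeurIPS, 2015.
- Mishchenko, K., Gorbunov, E., Takáč, M., Richtárik, P. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- Qian, X., Richtárik, P., Zhang, T. Error compensated distributed SGD can be accelerated. NeurIPS, 2021.
- Saks, M., Zhou, S. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci., 1999.
- Shamir, O. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.
- Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
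- Woodworth, B., Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Zhou, D., Xu, P., Gu, Q. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

## Appendix A. Basic Identities and Inequalities

Write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ and $D_P=D_{f_P}$. Since each $f_j$ is convex and $1$-smooth,
$$
\frac1{|P|}\sum_{j\in P}\|\nabla f_j(y)-\nabla f_j(x)\|^2\le2D_P(y,x). \tag{8}
$$
For convex $h$ and $y'=\delta y+(1-\delta)\hat y$,
$$
h(y')+\delta D_h(y,y')\le\delta h(y)+(1-\delta)h(\hat y). \tag{9}
$$
For a nonnegative $2$-smooth $h$,
$$
h(x')\le2h(x)+2\|x'-x\|^2. \tag{10}
$$

**Lemma 2.** Draw $I_1,\dots,I_r$ without replacement from a set $P$ with $|P|\ge2$. Let $v_1,\dots,v_r:P\to\mathbb R^d$ have mean zero and mean squares $\sigma_t^2$. Then $\mathrm E\|\sum_tv_t(I_t)\|^2\le2\sum_t\sigma_t^2$.

*Proof.* For $t\ne t'$ we have $\mathrm E\langle v_t(I_t),v_{t'}(I_{t'})\rangle=-\mathrm E\langle v_t(I_1),v_{t'}(I_1)\rangle/(|P|-1)$. So the left side equals
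$$
\frac{|P|}{|P|-1}\sum_t\sigma_t^2-\frac1{|P|-1}\mathrm E\Big\|\sum_tv_t(I_1)\Big\|^2.\qquad∎
$$

**Lemma 3.** Let $h$ be convex and $L'$-smooth, and let $p$ minimize $F=h+R$, where $R=\frac\lambda2\|\cdot-c\|^2$. Put $\psi(y,z)=F(y)-F(p)+\frac\lambda2\|z-p\|^2$. If $\theta\le1/4$ and $L'\theta^2\le\lambda/4$, then step (5) with error $e=u-\nabla h(x)$ satisfies
$$
\psi(y^+,z^+)\le(1-\theta)\psi(y,z)-\tfrac34D_h(y,x)+\theta\langle e,p-z\rangle+\tfrac{\theta^2}\lambda\|e\|^2 .
$$

*Proof.* Since $y^+-x=\theta(z^+-z)$, smoothness and convexity give
$$
h(y^+)\le(1-\theta)[h(y)-D_h(y,x)]+\theta[h(p)+\langle\nabla h(x),z^+-p\rangle]+\tfrac{L'\theta^2}2\|z^+-z\|^2 .
$$
Also $R(y^+)\le(1-\theta)R(y)+\theta R(z^+)$. The point $z^+$ minimizes the $\lambda$-strongly convex function $\theta\langle u,\cdot\rangle+\theta R+\frac{\lambda(1-\theta)}2\|\cdot-z\|^2$. Hence
$$
\theta[\langle u,z^+-p\rangle+R(z^+)-R(p)]+\tfrac\lambda2\|z^+-p\|^2\le\tfrac{\lambda(1-\theta)}2\big(\|z-p\|^2-\|z^+-z\|^2\big).
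$$
Add the three inequalities and use $\theta\langle e,z-z^+\rangle-\frac\lambda4\|z^+-z\|^2\le\frac{\theta^2}\lambda\|e\|^2$. ∎

## Appendix B. Analysis of Algorithm 1

**Lemma 4.** $\mathcal A_J$ reads at most a fraction $M^{-2}$ of the positions of each lane. It takes $M^{\mathcal O(1)}(m+\omega+2^J)$ iterations.

*Proof.* $\mathrm{Refresh}_j$ is called $2^{J-j}$ times.

Let $n\le m$. Each lane draws at most
$$
M^{14}2^{J+j_0}\le M^{14}\max\{2^J,\,2\cdot4^J/n\}\le m/M^2
$$
samples, because $\sqrt N\le m$. Each sample costs two gradients. Step 4 is executed $2^{J-j_0}\le n$ times, at a cost of $\mathcal O(1+M^3(1+\omega)/n)$ iterations each.

Let $n>m$. The number of samples is $4(J+1)M^{13}4^J\le N/M^2$. One refresh takes $\mathcal O(b_j'/n+Mr_j)$ iterations. Summing over all calls gives the claim. ∎

$\mathrm{Solve}_\ell$ calls $\mathcal A_J$ fewer than $M$ times. It therefore reads at most half of the positions, and these positions are fixed in advance.

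**Setting.** In Appendices B and C the center $c$ is deterministic, $p$ is its proximal point, and $\mathrm{Avg}$ is *idealized*: it returns the rounded exact mean.

Fix one call of $\mathrm{Solve}_k$. Its *history* consists of the indices it has drawn so far and the auxiliary randomness it has used, subcalls included. Its *pool* $P$ consists of all other indices, so $|P|\ge N/2$. Every vector in the analysis is a function of the history. In particular, (7) does not depend on where the indices of the pool are stored. Given the history, future samples are thus drawn uniformly without replacement from $P$.

A bar denotes a mean over lanes. Define
$$
\varphi_P(y)=D_P(y,p)+\tfrac\lambda2\|y-p\|^2,\qquad
\Psi_P(s)=\overline{\varphi_P(y_i)}+\tfrac\lambda2\overline{\|z_i-p\|^2},
$$
$$
h_P(y)=D_P(y,p)+\langle\nabla f(p),y\rangle,\qquad e_i=g_i-\nabla h_P(y_i).
$$
As $\nabla f(p)=\lambda(c-p)$, the function $h_P+\frac\lambda2\|\cdot-c\|^2$ has minimizer $p$ and optimality gap $\varphi_P$, for every $P$.

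Let $P'\subseteq P$ be a uniformly random subset of fixed size at least $N/2$, and let $s$ and $y$ be fixed. By Lemma 2 and (8),
$$
\mathrm E\,\Psi_{P'}(s)=\Psi_P(s),\qquad
\mathrm E\|\nabla h_{P'}(y)-\nabla h_P(y)\|^2\le\tfrac8ND_P(y,p). \tag{11}
$$

Below, expectations are conditional on the history at the start of the procedure under study. We write $\Psi$ for the Lyapunov function of its input. We write $\Psi^+$ for that of its output, evaluated with the pool that remains at the end.

**Lemma 5 (refresh).** Start from $(s,g)$ with pool $P$. Suppose that a computation produces $y'$ and leaves a pool $P_1$ of fixed size. Suppose that $g'=\mathrm{Refresh}_j(g,y,y')$ then leaves the pool $P_2$. Put $e_i'=g_i'-\nabla h_{P_2}(y_i')$ and $B=\overline{D_{P_1}(y_i,y_i')}$. Then $\eta=e'-e$ has mean zero, and
$$
\mathrm E\,\overline{\|\eta_i\|^2}\le32\Big(\frac{\mathrm EB}{b_j}+\frac\Psi N\Big),\qquad
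\mathrm E\|\bar\eta\|^2\le32\Big(\frac{\mathrm EB}{\nu b_j}+\frac\Psi N\Big).
$$

*Proof.* Let $\Delta_i(S)=\nabla f_S(y_i')-\nabla f_S(y_i)$.

*Case $n\le m$.* Here $\eta_i=\zeta_i+\xi_i$, where
$$
\zeta_i=\nabla h_P(y_i)-\nabla h_{P_2}(y_i),\qquad\xi_i=\Delta_i(S_i)-\Delta_i(P_2).
$$
The $\zeta_i$ have mean zero, and $\mathrm E\|\bar\zeta\|^2\le\mathrm E\,\overline{\|\zeta_i\|^2}\le8\Psi/N$ by (11).

Condition on the history just before the refresh. Both terms of $\xi_i$ have mean $\Delta_i(P_1)$. By Lemma 2 and (8), the first terms have average variance at most $4B/b_j$, and their mean over lanes has variance at most $4B/(\nu b_j)$. For the second terms both quantities are at most $4B/|P_2|\le4B/(\nu b_j)$. So the conditional second moments of $\xi$ and $\bar\xi$ are at most $16B/b_j$ and $16B/(\nu b_j)$. The claim follows from $\|\zeta+\xi\|^2\le2\|\zeta\|^2+2\|\xi\|^2$.

*Case $n>m$.* The same argument bounds the contribution of $\zeta+\xi$ by $16\Psi/N+32\,\mathrm EB/b_j'$. It remains to add the error $h-v$ of (6), where $v=\sum_i\alpha_iv_i$. This error has mean zero given the batch.

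The batch meets $n'=\min\{n,b_j'\}\ge4\cdot2^{J-j}$ workers, and $\alpha_i\le2/n'$. With $V=\sum_i\alpha_i\|v_i-v\|^2$, one update gives
$$
\mathrm E_Q\|h^+-v\|^2\le q\,(V+\|h-v\|^2),\qquad q=\frac{2\omega}{r_jn'}\le\frac12 .
$$
Lemma 2 and (8) give $\mathrm EV\le4n'\,\mathrm EB/b_j'$ and $\mathrm E\|v\|^2\le2\,\mathrm EB$. The final error therefore has second moment at most
$$
2q\,\mathrm EV+\frac{\mathrm E\|v\|^2}{2b_j}\le\frac{5\,\mathrm EB}{b_j}.
$$
Since $b_j'\ge4b_j$, the claim follows. ∎

**Definition 3.** A procedure has *type* $(\tau,\theta,a,a')$ if, for all admissible inputs,
$$
\mathrm E\Psi^+\le\frac\Psi{1+\tau}+\theta\mathcal L+\mathcal N(e),
$$
where
$$
\mathcal L=\overline{\langle e_i,p-z_i\rangle},\qquad\mathcal N(e)=a\,\overline{\|e_i\|^2}+a'\|\bar e\|^2.
$$
A *local* procedure admits all states. A *synchronized* procedure admits and returns states in which all $z_i$ are equal.

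**Lemma 6 (base step).** Step 1 of Algorithm 1 is local and has type $(\theta_0/2,\theta_0,1/64,0)$.

*Proof.* Apply Lemma 3 to $h_{P_2}$ in every lane. Then apply Lemma 5 with $P_1=P$ and $y'=x$. As $\theta_0^2/\lambda=1/64$,
$$
\mathrm E\Psi^+\le(1-\theta_0)\Psi-\tfrac34B+\theta_0\mathcal L+\tfrac1{64}\overline{\|e_i\|^2}+\tfrac12(B+\Psi/N).
$$
Finally, $1/N\le\theta_0$ by (4), and $1-\theta_0/2\le1/(1+\theta_0/2)$. ∎

Now let $\mathcal A$ have type $(\tau,\theta,a,a')$, and let $s'=\delta s+(1-\delta)\mathcal A(s,g)$, with remaining pool $P_1$. Put $Z=\overline{\|z_i'-z_i\|^2}$ and let $B$ be as in Lemma 5. By (9) and (11),
$$
\mathrm E\Big[\Psi_{P_1}(s')+\delta B+\frac{\delta\lambda}2Z\Big]\le\frac{1+\delta\tau}{1+\tau}\Psi+(1-\delta)\theta\mathcal L+\mathcal N(e). \tag{12}
$$
The two extra terms on the left will pay for sampling and for quantization.

**Lemma 7 (synchronization).** If $\delta(2+\tau)\le1$, then $\mathcal A$ followed by Step 4 is synchronized and has type $(\tau/2,(1-\delta)\theta,a,a')$.

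*Proof.* Given $s'=(\tilde y,\tilde z)$, the new common value $z^+$ has mean $\overline{z_i'}$ and variance at most $\omega Z/(rn)\le\delta Z$. Thus $\mathrm E\|z^+-p\|^2\le\overline{\|z_i'-p\|^2}+\delta Z$. Apply (12) and $(1+\delta\tau)(1+\tau/2)\le1+\tau$. ∎

**Lemma 8 (doubling).** Let $\mathcal A_{j-1}$ have type $(\tau,\theta,a,a')$. Put $\rho=1/(1+\tau)$ and $\sigma=\theta^2/(2\rho\delta\lambda)$. Define
$$
(a_+,a_+')=\begin{cases}(2a+\sigma,\ 2a')&\text{if }\mathcal A_{j-1}\text{ is local},\\(2a,\ 2a'+\sigma)&\text{if it is synchronized}.\end{cases}
$$
Suppose that
$$
b_j\ge\frac{32(a_++a_+'/\nu)}{\rho\delta},\qquad N\ge\frac{128(a_++a_+')}{\rho^3\tau^2}. \tag{13}
$$
Then Step 2 has type $((2-\delta)\tau,\theta_+,a_+,a_+')$, where $\theta_+=(1+(1-\delta)\rho)\theta\le2\theta$.

*Proof.* Apply the type inequality to the second call, and use (11) and $\mathrm E\eta=0$. This gives
$$
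\mathrm E\Psi^+\le\theta\mathcal L+\mathrm E\Big[\rho\Psi_{P_1}(s')+\theta\,\overline{\langle e_i',z_i-z_i'\rangle}+\mathcal N(e')\Big].
$$
By Young's inequality, the inner product term is at most $\frac{\rho\delta\lambda}2Z+\sigma\overline{\|e_i'\|^2}$. In the synchronized case $z_i-z_i'$ does not depend on $i$, so we may replace $\overline{\|e_i'\|^2}$ by $\|\bar e'\|^2$.

Let $\mathcal N_+$ be the quadratic form with coefficients $a_+,a_+'$. Insert $\rho$ times (12) and expand $e'=e+\eta$:
$$
\mathrm E\Psi^+\le\frac{1+\delta\tau}{(1+\tau)^2}\Psi+\theta_+\mathcal L+\mathcal N_+(e)+\mathrm E\,\mathcal N_+(\eta)-\rho\delta\,\mathrm EB .
$$
Lemma 5 and (13) bound the sum of the last two terms by $\rho^3\tau^2\Psi/4$. This is absorbed, because
$$
\frac1{1+(2-\delta)\tau}-\frac{1+\delta\tau}{(1+\tau)^2}
=\frac{(1-\delta)^2\tau^2}{(1+\tau)^2(1+(2-\delta)\tau)}\ge\frac{\rho^3\tau^2}4.\qquad∎
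$$

**Lemma 9.** Run $\mathcal A_J$ from $y_i=z_i=w$ and $g_i=g$, with pool $P$ and $e=g-\nabla h_P(w)$. Then
$$
\mathrm E\Psi^+\le\frac3{M^2}\varphi_P(w)+\frac{M^{12}}\lambda\|e\|^2 .
$$

*Proof.* Lemmas 6–8 define types $(\tau_j,\theta_j,a_j,a_j')$ for the $\mathcal A_j$, provided that (13) holds. There is one synchronization level, and $(1-\delta/2)^J\ge1/2$. Therefore
$$
2^j\theta_0/8\le\tau_j\le2^j\theta_0/2\le4M^2,\qquad\theta_j\le2^j\theta_0 .
$$
In particular $\rho\ge M^{-3}$, and Lemma 7 applies.

At level $j$ we have $\sigma\le M^64^{j-1}$, so $a_j+a_j'\le M^64^j$ by induction. Above level $j_0$ the coefficient $a_j$ only doubles, and $2^j/\nu\le2^{j_0}$. Hence, for every $j$,
$$
a_j+a_j'/\nu\le2M^6\,2^{j+\min\{j,j_0\}}.
$$
This gives the first condition in (13). The right side of the second condition is at most $2^{21}M^{15}/\lambda$, which is at most $N$ by (4).

At the top level, $\tau_J\ge M^2$, $\theta_J\le8M^2$ and $a_J+a_J'\le M^{12}/(4\lambda)$. Conclude with $\Psi\le2\varphi_P(w)$ and
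$$
\theta_J\langle e,p-w\rangle\le\frac{\lambda\|w-p\|^2}{2M^2}+\frac{32M^6}\lambda\|e\|^2.\qquad∎
$$

## Appendix C. Analysis of Algorithm 2

**Lemma 10.** With idealized averaging, $w=\mathrm{Solve}_\ell(c)$ satisfies
$$
\tfrac\lambda2\mathrm E\|w-p\|^2\le\beta\|c-p\|^2+2Nd\beta^2 .
$$

*Proof.* Put $E_0=\|c-p\|^2$ and $E_k=E_{k-1}/M+Nd\beta^2$. We show that the output $w$ and final pool $P'$ of any call of $\mathrm{Solve}_k$ satisfy $\mathrm E\varphi_{P'}(w)\le E_k$. Expectations are now unconditional. The case $k=0$ follows from smoothness.

For $k>0$ the hypothesis gives $\mathrm E\varphi_{P_r}(w_r)\le E_{k-1}$ for $r=1,2$. Condition on the history of run $r$ *alone*. The other run then draws a uniformly random subset of $P_r$, so $P$ is also a uniformly random subset of $P_r$. In particular, $\mathrm E\varphi_P(w_1)\le E_{k-1}$.

Since $P_1\cup P_2=[N]$,
$$
|P_1|f_{P_1}+|P_2|f_{P_2}=Nf+|P|f_P,\qquad|P_1|+|P_2|=N+|P|.
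$$
Thus the right side of (7) equals $\nabla f(p)$ when $w_1$ and $w_2$ are replaced by $p$. Subtracting this identity gives
$$
e=g-\nabla h_P(w_1)=\sum_{r=1}^2\frac{|P_r|}N\big(\nabla h_{P_r}(w_r)-\nabla h_P(w_r)\big)+e_{\rm rd},
$$
where the rounding error satisfies $\|e_{\rm rd}\|^2\le d\beta^2$. Apply (11) to term $r$, conditionally on run $r$. We obtain
$$
\mathrm E\|e\|^2\le48E_{k-1}/N+3d\beta^2 .
$$

Now condition on both runs and on $g$, and apply Lemma 9. Convexity handles the average of the $y_i$, and (10) handles its rounding. Therefore
$$
\mathrm E\varphi_{P'}(w)\le\Big(\frac6{M^2}+\frac{96M^{12}}{\lambda N}\Big)E_{k-1}+\Big(\frac{6M^{12}}\lambda+2\Big)d\beta^2\le E_k,
$$
using $\lambda N\ge M^{36}$. Unrolling the recursion with $M^{-\ell}=\beta$ proves the lemma. ∎

## Appendix D. Proof of Theorem 1

Exponents in $\Gamma^{\mathcal O(1)}$ below are independent of $C$. We use $\|x^\star\|\le\kappa$ and $1/\bar\mu\le2\kappa$.

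**The ideal trajectory.** Consider Algorithm 3 with $\mathrm{Solve}_\ell(x)$ replaced by the exact proximal point $p(x)$, keeping the outer rounding. This trajectory depends only on $f$ and the outer rounding shifts.

The Moreau envelope $f^\lambda(x)=\min_wf(w)+\frac\lambda2\|w-x\|^2$ is $\lambda$-smooth and $\bar\mu$-strongly convex. Its minimizer is $x^\star$ and its gradient is $\lambda(x-p(x))$. Apply Lemma 3 to $h=f^\lambda-\frac{\bar\mu}2\|\cdot\|^2$, followed by Young's inequality:
$$
\psi^+\le(1-\bar\theta/2)\psi+2\bar\theta\|e\|^2/\bar\mu,\qquad\|e\|^2\le d\beta^{1/2}.
$$
All iterates therefore have norm $\Gamma^{\mathcal O(1)}$. At termination, $\psi\le\beta\psi^0+4d\beta^{1/2}/\bar\mu$. For large $C$ it follows that
$$
f(z)-f^\star\le\psi/\bar\mu\le\Gamma^{\mathcal O(1)}\beta^{1/2}\le\epsilon .
$$

**Coupling.** Assign independent auxiliary randomness to each outer step. For each step, consider a call of $\mathrm{Solve}_\ell$ at the *ideal* center of that step. This center is independent of the partition, so Lemma 10 applies.

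In the idealized call, all points $w_r$ and final iterates $y_i$ have second moments $\Gamma^{\mathcal O(1)}$, by the bounds in Lemmas 9 and 10. Since $\|\nabla f_j(w)\|\le\sqrt N+\|w\|$, so do all inputs to $\mathrm{Avg}$. There are at most $2M$ uses of $\mathrm{Avg}$. By Lemma 1, the real call coincides with the idealized call except with probability $M\beta\,\Gamma^{\mathcal O(1)}$.

By Lemma 10 and (3), the rounded output of the idealized call equals the rounded proximal point except with probability $\beta^{1/4}\Gamma^{\mathcal O(1)}$.

Take a union bound over the $\mathcal O(M\sqrt\kappa)$ outer steps. No independence between steps is needed. As $\beta=M^{-\ell}\le\Gamma^{-C^2}$, the total failure probability is at most $\epsilon$ for large $C$. If no failure occurs, the real and ideal trajectories agree, by induction on the step.

**Cost.** By Lemma 4, one call of $\mathrm{Solve}_\ell$ takes $M^{\mathcal O(1)}(m+\omega+\sqrt{N_0})$ iterations. This includes the local passes for (7) and all averaging. By (4), there are $M^{\mathcal O(1)}\sqrt{\kappa/N_0}$ outer steps. The product is $M^{\mathcal O(1)}T^\star$.

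**The case $N_0<M^{38}$.** Apply (5) directly to $h=f-\frac\mu2\|\cdot\|^2$, with parameters $(\theta,\mu,0)$ and $\theta=1/(4\sqrt\kappa)$. Take $\lceil2M/\theta\rceil$ steps, computing each $\nabla f(x)$ by a local pass and $\mathrm{Avg}$. The recursion for $\psi$ above and Lemma 1 give the same guarantee. The cost is $M^{\mathcal O(1)}(m+\omega)\sqrt\kappa$, and $\sqrt\kappa\le M^{19}\sqrt{\kappa/N_0}$. ∎

## Appendix E. Proof of Theorem 2

Take $L=G=1$ and $x^0=0$. Let $Q(x)=(1+\omega)x$ with probability $1/(1+\omega)$, and $Q(x)=0$ otherwise.

**The instances.** Let $v_1,\dots,v_K$ be uniformly random orthonormal vectors, and let $\gamma>0$ be small. With $r(x)=\sqrt{1+\|x\|^2}$, define the *links*
$$
\phi_1(x)=\tfrac12(\langle v_1,x\rangle-1)^2,\qquad
\phi_k(x)=\tfrac12\big(|\langle v_{k-1}-v_k,x\rangle|-2\gamma r(x)\big)_+^2\quad(k\ge2).
$$
Each loss is $\mu\|x\|^2$ plus $\frac1{16}$ times the sum of the links that it holds. We use three assignments, each with a time scale $\tau$.

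- **(a)** Every loss holds every link, and $\tau=1$.
- **(b)** Each link is held by one independently and uniformly chosen loss, and $\tau=m$.
- **(c)** Loss $1$ holds the odd links, loss $2$ holds the even links, and $\tau=1+\omega$.

Then $f=\mu\|x\|^2+\alpha\sum_k\phi_k$, where $\alpha=1/16$ in (a) and $\alpha=1/(16N)$ otherwise. Define $s>0$ by $\cosh s=1+\mu/\alpha$. We have
$$
s\le\min\{\sqrt{2\mu/\alpha},\,\ln(10N)\}.
$$
Set $K=\lfloor\ln(1/\epsilon)/(4s)\rfloor\ge1$.

For $k\ge2$, put $a_k=v_{k-1}-v_k$. Since $\|\nabla r\|\le1$ and $0\preceq\nabla^2r\preceq I/r$, the Hessian of $\phi_k$ is almost everywhere within $\mathcal O(\gamma)$ of either $0$ or $a_ka_k^\top$. Also $v_1v_1^\top+\sum_ka_ka_k^\top\preceq4I$. The Hessian eigenvalues of each loss thus lie between $2\mu-\mathcal O(K\gamma)$ and $2\mu+\frac14+\mathcal O(K\gamma)$. Assumption 1 holds if $\gamma=(\epsilon/(K\kappa))^{C''}$ for a large absolute constant $C''$.

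**The last direction must be found.** For $\gamma=0$ the minimizer is
$$
x^\circ=\sum_{k=1}^K\frac{\cosh((K+\frac12-k)s)}{\cosh((K+\frac12)s)}\,v_k,
$$
so $\langle v_K,x^\circ\rangle\ge e^{-sK}\ge\epsilon^{1/4}$. For our $\gamma$, the gradient of each link at $x^\circ$ changes by $\mathcal O(\gamma\sqrt K)$. Hence $\|x^\star-x^\circ\|=\mathcal O(\gamma\kappa K^{3/2})$.

Consequently, $|\langle v_K,\hat x\rangle|\le\gamma\|\hat x\|$ implies $\|\hat x-x^\star\|\ge\epsilon^{1/4}/2$. In that case
$$
f(\hat x)-f^\star\ge\sqrt\epsilon/(8\kappa)>\epsilon. \tag{14}
$$

**A reference execution.** In case (c), condition on losses $1$ and $2$ being stored on different workers. This has probability at least $1/2$.

Run the algorithm in stages, where the oracle in stage $k$ omits all links beyond $k$. Stage $k$ ends

- in (a), after one iteration;
- in (b), after its first iteration in which the holder of link $k$ is queried;
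- in (c), after its first iteration in which the worker storing link $k$ has a message not erased.

Given the earlier stages, a stage lasts at most $t$ iterations with probability at most $t/\tau$. In (b) this holds because nothing seen before the hit depends on the holder, and $t$ iterations query at most $nt$ of the $N$ losses.

By Markov's inequality, with probability at least $1/3$, more than $K/4$ stages last longer than $\tau/2$. If $T\le K\tau/8$, then on this event stage $K$ has not ended by time $T$.

**The real execution agrees with it.** In stage $k$, a query depends on the random directions only through $v_1,\dots,v_{k-1}$. The same is true of an output produced in that stage, and of the event that the stage is the current one.

The only exception is the worker storing link $k$ in (c), whose queries may also depend on $v_k$. That worker does not store link $k+1$. In every case, each omitted link of a queried loss involves only directions on which the query does not depend.

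Each such direction $v$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-K$. Therefore
$$
\Pr\big(|\langle v,x\rangle|>\gamma\|x\|\big)\le2e^{-\gamma^2(d-K)/2}.
$$
Take a union bound over the $nT$ queries, the output, the stages and the directions. For the stated $d$, the total probability is below $0.01$.

Outside this event, every omitted link vanishes in a neighborhood of its query, so the two executions coincide. Moreover, (14) holds if stage $K$ has not ended.

Thus $T\le K\tau/8$ forces failure with probability at least $1/6-0.01>1/10$. By averaging, this also holds for a fixed collection of losses. Hence $T=\Omega(\tau\ln(1/\epsilon)/s)$ in each of the three cases, and the maximum of these bounds proves the theorem. ∎
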